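# Unconditional and Optimal Error Bounds for Physics-Informed Neural Networks in Fokker-Planck PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability density function (PDF) of a stochastic differential equation solves a Fokker-Planck PDE, which physics-informed neural networks (PINNs) can approximate. Kong, Laurenti, McMahon and Lahijanian bounded the worst-case error of such an approximation using two further networks, under accuracy conditions that involve the unknown PDF. We remove these conditions. One error network gives two-sided bounds that hold for all weights and require no boundary data or growth assumptions. Our main result identifies the smallest bound that any method can certify from the dynamics inside a given training window. For positive initial densities, a network for the backward equation attains this optimum to any tolerance. The optimum exceeds the true error by at most a constant times the probability of leaving the window, and in general the excess is not zero. The results hold under Hörmander's condition, with explicit constants for elliptic systems and for kinetic systems with additive noise.

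## 1 Introduction

The uncertainty in the state of a *stochastic differential equation* (SDE) is described by a PDF $p$ that solves the Fokker-Planck PDE (FP-PDE). A PINN approximates $p$ by a network $\hat p$ trained to have a small residual. Safety-critical applications also need a bound on $e_1=p-\hat p$ at each time, uniformly over a region of interest.

Kong et al. [2025] obtain such a bound by learning $\hat e_1\approx e_1$ and then $\hat e_2\approx e_2:=e_1-\hat e_1$. Write a star for the maximum modulus over the region, and let $\alpha_i=(e_i-\hat e_i)^*/\hat e_i^*$. Their main theorem states that

$$
e_1^*\le \frac{\hat e_1^*}{1-\hat e_2^*/\hat e_1^*}
\quad\text{if}\quad 0<\alpha_1<1,\quad 0<\alpha_2<1-\alpha_1,\quad \alpha_2(1+\alpha_2)<\alpha_1^2. \tag{1}
$$

They also show that this bound can be arbitrarily tight. However, $\alpha_1$ and $\alpha_2$ depend on $p$. Their test for $\alpha_1<1$ uses a stability constant for the residual, and on a bounded training window without boundary data no such constant exists in general. Probability can leave the window and return, and the residual does not record this.

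In this work, we replace the conditions in (1) by quantities that can be evaluated, and we determine exactly how tight a certified bound can be. The main idea is that positivity and conservation of probability can take the place of boundary conditions. We then prove that they carry all the available information: every local solution consistent with them is approximated by the PDF of an actual SDE.

The contributions are:

- a two-sided bound that uses one error PINN and has no accuracy condition (Theorem 1);
- an exact formula for its smallest attainable width, which gives certified arbitrary tightness as the window grows (Theorem 2);
- a bound that is optimal among all methods that use the dynamics in a given window (Theorem 3);
- proofs that neither the growth of the window nor the nondegeneracy assumption can be dropped (Proposition 1).

**Related Work.** Mishra and Molinaro [2023] bound the total error of PINNs through stability estimates. Kong et al. [2026] apply learned worst-case bounds to orbital dynamics, still assuming a sufficiently accurate error network. Eiras et al. [2024] verify residual bounds, and Tanaka and Yatabe [2026] verify learned sub- and supersolutions of ODEs. The closest unconditional result is that of Mukherjee et al. [2026], who convert verified residuals into sup-norm errors by the maximum principle. For parabolic equations, this requires the boundary values of the solution, which are unknown here. Nakano [2026] treats Hamilton–Jacobi–Bellman equations on unbounded domains by adding a tail term to an interior residual bound.

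Using lost mass to control truncation error is the idea of the finite state projection for Markov chains [Munsky and Khammash, 2006; Kuntz et al., 2019]. The $L^1$ contraction and local boundedness of Fokker-Planck solutions are classical [Bogachev et al., 2015]. Our explicit local estimate uses Levi's frozen Gaussian kernels [Friedman, 1964]. Baños and Krühner [2014] and Krühner and Xu [2023] give a priori density bounds in terms of the size of the drift. Those bounds do not improve with a numerical solution.

Our optimal bound uses occupation-measure duality [Fleming and Vermes, 1989], which Covella and Fantuzzi [2022] apply to uncertainty propagation. It also uses the device of Moser [1965] for realizing a prescribed evolution of densities by a vector field. To our knowledge, the resulting pointwise bound and its optimality among all local methods are new.

## 2 Problem Formulation

Consider

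$$
d\boldsymbol x(t)=f(\boldsymbol x(t),t)\,dt+g(\boldsymbol x(t),t)\,d\boldsymbol w(t),\qquad \boldsymbol x(0)\sim p_0,
$$

on $\mathbb R^n\times[0,T]$. Put

$$
a=gg^\top,\qquad L=f\cdot\nabla+\tfrac12a:\nabla^2,\qquad \mathcal D=\partial_t-L^*.
$$

The FP-PDE is $\mathcal Dp=0$ with $p(\cdot,0)=p_0$.

The *window* is a convex open set $\Omega\subseteq\mathbb R^n$, such as a box or the whole space. The region of interest is a compact set $X'\subset\Omega$. Fix $h\in(0,1]$ such that $U=\{x:\operatorname{dist}(x,X')<h\}$ has its closure in $\Omega$. We write $\|\cdot\|_S$ for the sup norm on $S$, $u(s)$ for $u(\cdot,s)$, and $\langle k,u\rangle=\int_0^T\!\int ku\,dy\,ds$.

**Assumption 1.** The coefficients $f,g$ are smooth, $p_0$ is a smooth bounded PDF, and the SDE does not explode on $[0,T]$. The vector fields

$$
Y_k=\sum_i g_{ik}\partial_i,\qquad Y_0=\partial_t+\sum_i\Big(f_i-\tfrac12\sum_kY_kg_{ik}\Big)\partial_i
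$$

and their iterated brackets span $\mathbb R^{n+1}$ at each point of $\Omega\times[0,T]$.

The last requirement is Hörmander's condition. It holds whenever $a$ is positive definite, and it also allows degenerate noise. Assumption 1 is in force unless stated otherwise.

Let $\hat p$ be any smooth function, and let $e_1^*(t)=\|p(t)-\hat p(t)\|_{X'}$.

**Definition 1 (Optimal bound).** A set $C$ is *admissible* if it is compact and convex, with $\bar U\subset\operatorname{int}C$ and $C\subset\Omega$. Let $\mathcal S(C)$ consist of the PDFs, on $\operatorname{int}C$, of all smooth non-explosive SDEs that start from $p_0$ and have coefficients $f,g$ on $C\times[0,T]$. Define

$$
B_C(t)=\sup_{\bar p\in\mathcal S(C)}\|\bar p(t)-\hat p(t)\|_{X'},\qquad B^\star(t)=\inf_{C\text{ admissible}}B_C(t).
$$

These PDFs exist by Lemma 1 below. Call a method *local* if it returns a bound after inspecting $f,g$ on a compact subset of $\Omega\times[0,T]$. It may choose this subset adaptively, and it may know $p_0$ and $\hat p$ completely. For some admissible $C$, such a method returns the same answer for every system in $\mathcal S(C)$. Hence a local method that never returns a false bound cannot return less than $B^\star(t)$.

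**Problem 1.** Construct a local method that returns $B(t)\ge e_1^*(t)$ without any hypothesis on the accuracy of a network, with $B(t)$ as close to $B^\star(t)$ as desired.

## 3 Error Characterization via Residuals

We first control the error in $L^1$ and then pass to point values near $X'$. All proofs are in Appendix A.

**Lemma 1.** The law of $\boldsymbol x(t)$ has a density $p$ on $\Omega$ that is smooth on $\Omega\times[0,T]$. If $q$ is smooth with compact spatial support, then

$$
\|p(t)-q(t)\|_{L^1(\Omega)}\le\mathcal J(t):=\|p_0-q(0)\|_{L^1(\mathbb R^n)}+\int_0^t\|\mathcal Dq(s)\|_{L^1}\,ds. \tag{2}
$$

**Lemma 2 (Local estimate).** There are positive constants $\Lambda,\Lambda_0,\Lambda_r$ with the following properties. For smooth $u$ on $\bar U\times[0,T]$, set

$$
\mathcal N_t(u)=\Lambda\sup_{s\le t}\|u(s)\|_{L^1(U)}+\Lambda_0\|u(0)\|_U+\Lambda_r\|\mathcal Du\|_{U\times[0,t]}.
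$$

(i) $\|u(t)\|_{X'}\le\mathcal N_t(u)$ for every $t\in[0,T]$.

(ii) For every $\theta>0$ there is a jointly continuous kernel $k_{x,t}(y,s)$, vanishing for $y\notin U$, such that every $u$ with $u(0)=0$ satisfies

$$
|u(x,t)-\langle k_{x,t},u\rangle|\le\theta\,\mathcal N_T(u)\qquad\text{on }X'\times[0,T].
$$

The constants and kernels do not depend on $\Omega$ or on the dynamics outside $\bar U$. If $f,g$ are independent of time, the constants can be taken independent of $T$.

In two cases we give formulas. The coefficient bounds below are required only on $U\times[0,T]$, and matrix norms are Frobenius norms. Choose $\kappa\ge1$ with $|f|\le\kappa^2$ and $\operatorname{tr}a\le\kappa^2$, subject to the further requirement of the relevant case.

**(E) Elliptic noise.** Suppose $\lambda I\le a\le\lambda'I$ with $\lambda>0$, $|f|\le F$, and $|a(y,s)-a(x,t)|\le\ell(|y-x|+|s-t|^{1/2})$. Take $\nu=n/2$, $\gamma=(2\pi\lambda)^{-n/2}$, and

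$$
\kappa\ge\max\Big\{\lambda'\sqrt{n/\lambda},\ \ F\sqrt{n/\lambda}+\frac{\ell(n+1)(1+\sqrt{n\lambda'})}{2\lambda}\Big\}.
$$

**(K) Controllable additive noise.** Suppose $g$ is constant, $f=Ax+g\,b(x,t)$ with $|b|\le F$, and $(A,g)$ is controllable. Let $G_\tau=\int_0^\tau e^{-rA}ae^{-rA^\top}dr$. Choose $\nu\ge\frac12$, $\gamma$ and $\kappa_1$ such that

$$
\det(2\pi G_\tau)^{-1/2}\le\gamma\tau^{-\nu},\qquad \operatorname{tr}(aG_\tau^{-1})\le\kappa_1^2/\tau\qquad(0<\tau\le1).
$$

Such numbers always exist. Take $\kappa\ge\max\{|g|\kappa_1,\ F\kappa_1+|\operatorname{tr}A|\}$.

**Lemma 3 (Explicit constants).** In cases (E) and (K), Lemma 2 holds with

$$
\Lambda=2\gamma\tau_0^{-\nu},\qquad\Lambda_0=2,\qquad\Lambda_r=2\tau_0,\qquad\text{where }\tau_0=\Big(\frac{h}{112\,\nu\kappa}\Big)^2,
$$

and with the truncated Gaussian kernels in (13).

## 4 Unconditional Error Bound

Let $\hat e_1$ be an error PINN, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $\bar U$. Put $q=\chi(\hat p+\hat e_1)$ and define

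$$
\Delta(t)=\Lambda\mathcal J(t)+\Lambda_0\|p_0-q(0)\|_U+\Lambda_r\|\mathcal Dq\|_{U\times[0,t]}. \tag{3}
$$

**Theorem 1 (Unconditional error bound).** For every smooth $\hat e_1$,

$$
|e_1(x,t)-\hat e_1(x,t)|\le\Delta(t)\qquad\text{on }X'\times[0,T].
$$

Consequently, $B(t)=\hat e_1^*(t)+\Delta(t)$ satisfies

$$
B(t)-2\Delta(t)\le e_1^*(t)\le B(t).
$$

The bound therefore certifies its own tightness. It also gives the test $\alpha_1\le\Delta/\hat e_1^*$ for the first factor in (1). The next theorem identifies how small $\Delta$ can be. Let

$$
\pi_\Omega=\mathbb P\big(\boldsymbol x(s)\notin\Omega\text{ for some }s\in[0,T]\big).
$$

**Theorem 2 (Certified tightness).** For every $\hat p$, the infimum of $\Delta(T)$ over cutoffs $\chi$ and one-hidden-layer tanh networks $\hat e_1$ equals $\Lambda\pi_\Omega$.

The function $\Delta$ is nondecreasing, $\Lambda$ does not depend on $\Omega$, and $\pi_\Omega\to0$ as $\Omega\uparrow\mathbb R^n$. Thus, for any $\epsilon>0$, one error PINN on a large enough bounded window certifies $B(t)-e_1^*(t)<\epsilon$ for all $t\le T$.

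**Remark 1.** Only integrals and maxima of known functions over compact sets enter (3), since the initial mass outside a set $C$ is $1-\int_Cp_0$. Upper estimates of these quantities suffice, for example from interval arithmetic. Outside $U$, the residual is needed only in $L^1$, and its mean square controls this norm.

## 5 Optimal Error Bound

On a fixed window, Theorem 1 charges for all the probability that leaves, whether or not it can return to $X'$ in time. To reach $B^\star$ we use the backward equation.

Let $\Psi$ be the space of smooth functions $\psi$ on $\mathbb R^n\times[0,T]$ such that $\psi(T)=0$ and $\nabla_y\psi$ vanishes for $y$ outside a compact subset of $\Omega$. For continuous $k$ vanishing outside $U$, define

$$
\Phi(k,\psi)=\int\psi(y,0)p_0(y)\,dy+\int_0^T\max_y\,(k+\partial_s\psi+L\psi)(y,s)\,ds.
$$

The second term measures the residual of the backward equation with source $k$. It can be evaluated on a compact set, because far away the maximized function is locally constant in $y$. Itô's formula gives

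$$
\langle k,p\rangle\le\Phi(k,\psi). \tag{4}
$$

To show that (4) loses nothing, we construct SDEs with prescribed behaviour on a compact convex set $C$. We use the following notation.

- A function is *tame* if it is smooth and bounded together with all its derivatives.
- $O\supset C$ is a bounded convex open set.
- A *cut-off system* for $O$ is obtained by multiplying $f,g$ by a function in $C_c^\infty(\mathbb R^n)$ that equals $1$ near $\bar O$.
- The *reference system* $(\tilde f,\tilde g)$ is $(f,g)$ if $f,g,p_0$ are tame, and a cut-off system otherwise. Its PDF is $\tilde p$.
- $\zeta\in C_c^\infty(O;[0,1])$ equals $1$ near $C$, and $\zeta_i=(1-\zeta)1_{E_i}$, where the $E_i$ are the components of $\mathbb R^n\setminus C$. There are two components if $n=1$ and one otherwise.

**Lemma 4 (Realization).** Let $p_0>0$ and $0<T_1\le T$. Let $z$ be smooth on $O\times[0,T_1]$, with $\mathcal Dz=0$ and $z(0)=0$. Suppose that, for all $s\le T_1$ and all $i$,

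$$
z\ge-\tilde p\ \text{ on }\operatorname{supp}\zeta,\qquad \delta_i(s):=\int_0^s\!\!\int zL\zeta_i\ \ge\ -\int\zeta_i\,\tilde p(s). \tag{5}
$$

Then for each $\rho\in(0,1)$ there is a smooth drift $\beta$, with compact spatial support disjoint from $C$, such that the PDF of $(\tilde f+\beta,\tilde g)$ equals $\tilde p+\rho z$ on $C\times[0,T_1]$. Hörmander's condition is not needed.

Condition (5) says that the perturbed density is nonnegative, and that so is the mass left in each exterior component. These are exactly the constraints that duality produces.

**Lemma 5 (No duality gap).** If $p_0>0$ and $C$ is admissible, then

$$
\inf_{\psi\in\Psi}\Phi(k,\psi)\le\sup_{\bar p\in\mathcal S(C)}\langle k,\bar p\rangle .
$$

We now define the bound. If $n=1$, fix a smooth step $\sigma$ that equals $0$ to the left and $1$ to the right of a compact interval in $U$. If $n\ge2$, put $\sigma=0$. For $\chi\in C_c^\infty(\Omega)$ and tanh networks $N_0^\pm,N_1^\pm$, set

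$$
\psi^\pm_{x,t}(y,s)=(T-s)\big[\chi(y)N_0^\pm(x,t,y,s)+\sigma(y)N_1^\pm(x,t,s)\big]. \tag{6}
$$

Take $\theta>0$ and the kernel from Lemma 2(ii). Put

$$
M=2\Lambda+\Lambda_r\|L^*p_0\|_{U\times[0,T]},\qquad R(x,t)=p_0(x)-\langle k_{x,t},p_0\rangle,
$$

$$
P^\pm(x,t)=R(x,t)\pm\big[\Phi(\pm k_{x,t},\psi_{x,t}^\pm)+\theta M\big],
$$

$$
B_{\rm opt}(t)=\max_{x\in X'}\max\{P^+-\hat p,\ \hat p-P^-\}(x,t).
$$

**Theorem 3 (Optimal error bound).**

(a) For all $\theta$, $\chi$ and network weights, $P^-\le p\le P^+$ on $X'\times[0,T]$, and $e_1^*\le B^\star\le B_{\rm opt}$.

(b) Let $p_0>0$. For every admissible $C$ and every $\epsilon>0$, there are $\theta$, $\chi$ and one-hidden-layer networks such that

$$
P^+\le\sup_{\bar p\in\mathcal S(C)}\bar p+\epsilon,\qquad P^-\ge\inf_{\bar p\in\mathcal S(C)}\bar p-\epsilon\qquad\text{on }X'\times[0,T].
$$

Hence $B_{\rm opt}(t)\le B_C(t)+\epsilon$ for all $t$ and all $\hat p$. Taking the infimum over all choices gives

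$$
\inf B_{\rm opt}(t)=B^\star(t)\le e_1^*(t)+2\Lambda\pi_\Omega. \tag{7}
$$

This solves Problem 1. If $f,g,p_0$ are tame, the systems constructed in the proof differ from the true one only by a compactly supported drift. So no local method does better even when it is told $g$ everywhere and is promised tame coefficients.

**Remark 2.** If $p_0$ has zeros, the enclosure in (b) still holds after a small enlargement of $\mathcal S(C)$. One allows the initial densities $p_0^\eta=(1-\eta)p_0+\eta\varphi_n$ for $0\le\eta\le\eta_0$, where $\varphi_n$ is the standard Gaussian PDF and $\eta_0>0$ is arbitrarily small.

**Proposition 1 (Limits of certification).**

(a) Suppose $f,g,p_0$ are tame, $p_0>0$, and $a$ is uniformly positive definite. If $\Omega$ is bounded, then $B^\star(t)>e_1^*(t)$ for every $\hat p$ and every $t\in(0,T]$.

(b) Consider $dx_1=dw$, $dx_2=0$ with Gaussian $p_0$, for which Hörmander's condition fails. For any compact $C$, $x\in C$ and $t\in(0,T]$, a smooth compactly supported drift that vanishes on $C$ can make the PDF at $(x,t)$ arbitrarily large.

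By (a), arbitrary tightness cannot be certified on a fixed bounded window, whether through (1) or in any other way. By (b), without a nondegeneracy assumption a local method may be unable to certify any finite bound.

## 6 Examples

We evaluate Lemma 3 on two systems studied by Kong et al. [2025].

**1D nonlinear system.** Here $f=-0.1x^3+0.1x^2+0.5x+0.5$, $g=0.8$, $\Omega=(-6,6)$ and $T=5$. For $X'=[-4,4]$ and $h=1$, case (E) applies with $F=13$, $\ell=0$ and $\kappa=16.25$. Thus $\tau_0=910^{-2}$ and

$$
\Delta(t)\le908\,\mathcal J(t)+2\|p_0-q(0)\|_U+2.5\cdot10^{-6}\,\|\mathcal Dq\|_{U\times[0,t]}.
$$

The same constants work for every horizon and every larger window. In comparison, the unweighted maximum principle on $\Omega$ needs boundary values and carries the factor $\exp(T\sup_\Omega(-f'))=e^{57.5}>10^{24}$.

**Duffing oscillator.** Here $dx_1=x_2\,dt$ and $dx_2=(x_1-0.2x_2-x_1^3)\,dt+20^{-1/2}dw$. The noise is degenerate. Case (K) applies with $A=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, $\nu=2$, $\gamma=20\sqrt3/\pi$ and $\kappa_1=2$. The resulting $\Lambda$ is explicit but very large.

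## 7 Conclusion

Worst-case error bounds for the FP-PDE need no accuracy conditions on the error networks. One error PINN gives certified arbitrary tightness as the window grows, and the backward construction attains the best possible bound on each fixed window.

The tightness theorems assert that suitable weights exist. They do not bound the network size or show that a particular optimizer finds them, although the bounds remain valid when training fails. The constants are explicit only in cases (E) and (K), and they grow rapidly with the dimension. We have not run training experiments.

## A Proofs

### A.1 Standard Facts

**(F1)** [Hörmander, 1967] On an open space-time set where the bracket condition holds, every distributional solution of $\mathcal Dz=0$ is smooth. By the closed graph theorem, the $L^1$ norm of a solution then controls its $C^1$ norm on each relatively compact open subset.

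**(F2)** [Stroock and Varadhan, 1979, Ch. 3, with the Feynman–Kac formula] Let $f,g,u_0,H$ and $V\ge0$ be tame, with $g$ possibly degenerate. The problem $\mathcal Du+Vu=H$, $u(s_0)=u_0$, has a unique bounded classical solution. It is smooth and satisfies

$$
\|u(s)\|_\infty\le e^{c(s-s_0)}\Big(\|u_0\|_\infty+\int_{s_0}^s\|H(r)\|_\infty\,dr\Big),
$$

where $c\ge0$ depends only on $f,g$. It is strictly positive if $u_0>0$ and $H=0$. For integrable data,

$$
u(s)=\mathcal P_{s_0,s}u_0+\int_{s_0}^s\mathcal P_{r,s}H(r)\,dr.
$$

Here $\mathcal P$ transports mass along the SDE killed at rate $V$, so it is a positive $L^1$ contraction. If $f,g$ vanish outside a ball, nothing moves there, and $u_0$ need only be smooth and bounded.

**(F3)** [Hornik, 1991] One-hidden-layer tanh networks approximate any smooth function in $C^2$ on any compact set.

**(F4)** [Poincaré lemma with compact supports; see Moser, 1965] Let $E\subset\mathbb R^n$ be open and connected. Let $H(y,s)$ be smooth and supported in a fixed compact subset of $E$, with $\int H(s)=0$ for all $s$. Then $H=\operatorname{div}J$ for a field $J$ that is smooth in $(y,s)$ and supported in a fixed compact subset of $E$.

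We also use two identities. If $\psi$ is smooth, vanishes at the final time, and has compactly supported spatial gradient, Itô's formula gives

$$
\int\psi(0)p_0+\mathbb E\int_0^T(\partial_s+L)\psi(\boldsymbol x(s),s)\,ds=0. \tag{8}
$$

This implies (4). For a function $\chi$ of space alone, the product rule gives

$$
\mathcal D(\chi u)=\chi\mathcal Du+uL\chi-\operatorname{div}(u\,a\nabla\chi). \tag{9}
$$

When necessary, we extend cut-off coefficients to tame functions for all real times. The bracket condition is open, so over a compact subset of $\Omega$ it persists on $[-\delta,T+\delta]$ for some $\delta>0$.

### A.2 Proof of Lemma 1

Let $O$ be open with compact closure in $\Omega$, and take a cut-off system for $O$. After time $T$, continue the true process with the cut-off coefficients. Consider the difference of the laws of the two processes, extended by zero to negative times. By (8), it solves $\mathcal Dz=0$ in $O\times(-\delta,T+\delta)$, so it is smooth by (F1). The PDF of the cut-off system is smooth by (F2). Since the laws are weakly continuous in time, this proves the first claim at every time.

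Next take a cut-off system for a large ball containing the support of $q$, with PDF $\tilde p$. By (F2), $\|\tilde p(t)-q(t)\|_{L^1}\le\mathcal J(t)$. The two processes agree until they leave the ball. By non-explosion, the probability of leaving tends to zero as the radius grows. This proves (2). ∎

### A.3 Proof of Lemma 2

Use a cut-off system for $U$. Let $U_1$ and $U_2$ be the open $h/3$- and $h/2$-neighbourhoods of $X'$. Choose $\xi\in C_c^\infty(U;[0,1])$ equal to $1$ on $U_2$. Fix $t$, and normalize $u$ so that the three norms appearing in $\mathcal N_t(u)$ are at most $1$.

Define $\bar u(s)$ to be $0$ for $s<0$ and $\xi u(s)$ for $0\le s\le t$. For $s>t$, let it be the solution of the homogeneous equation started from $\xi u(t)$. Then $\|\bar u(s)\|_{L^1}\le1$ for all $s$. On $U_2\times\mathbb R$,

$$
\mathcal D\bar u=H:=\xi u(0)\otimes\delta_{s=0}+\xi\,\mathcal Du\,1_{(0,t)}.
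$$

Let $I=(t_0-\tau,t_0+\tau)$, with $t_0\in[0,T]$ and $\tau\le\delta$, and let $I'$ be its open middle half. Let $v$ be the Duhamel solution of $\mathcal Dv=H1_I$ that vanishes before $I$. By (F2),

$$
|v|\le e^{2c\tau}\big(\|u(0)\|_U+2\tau\big)\qquad\text{for times in }I. \tag{10}
$$

The function $\bar u-v$ solves the homogeneous equation on $U_2\times I$, and its $L^1$ norm there is bounded independently of $u$ and $t$. By (F1),

$$
\|\bar u-v\|_{C^1(U_1\times I')}\le C_I. \tag{11}
$$

Cover $[0,T]$ by finitely many intervals $I'$. Then (10) and (11) give (i), with $\Lambda=\Lambda_0=\Lambda_r\ge1$. For time-independent coefficients, take $\tau=1$. Then $C_I$ does not depend on $t_0$, so the constants do not depend on $T$.

For (ii), apply the construction with final time $T$ and $u(0)=0$. Choose $\tau$ such that $4\tau e^{2c\tau}\le\theta/2$. A finite cover, together with (10) and (11), gives $r\in(0,h/3)$, independent of $u$, such that

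$$
|u(x,t)-u(y,s)|\le\theta\quad\text{if }x\in X'\text{ and }|x-y|+|t-s|\le r.
$$

Take $k_{x,t}$ to be $(r-|x-y|-|t-s|)_+$, normalized to have integral $1$ over $\mathbb R^n\times[0,T]$. ∎

### A.4 Proof of Lemma 3

**Step 1: Gaussian test functions.** Fix $(x,t)\in U\times[0,T]$, and write $\tau=t-s\in(0,1]$. We construct Gaussian PDFs $\phi(\cdot,s)$ that concentrate at $x$ as $s\uparrow t$ and satisfy

$$
\phi\le\gamma\tau^{-\nu},\qquad\int_U|(\partial_s+L)\phi|\le\kappa\tau^{-1/2},\qquad\int_U|a\nabla\phi|\le\kappa\tau^{-1/2}.
$$

In case (E), take mean $x$ and covariance $\tau a_0$, where $a_0=a(x,t)$. Then

$$
(\partial_s+L)\phi=f\cdot\nabla\phi+\tfrac12(a-a_0):\nabla^2\phi.
$$

With $Z=(\tau a_0)^{-1/2}(y-x)$, we have

$$
|\nabla\phi|\le(\lambda\tau)^{-1/2}|Z|\phi,\qquad|\nabla^2\phi|\le(\lambda\tau)^{-1}|ZZ^\top-I|\phi.
$$

Under $\phi$, $\mathbb E|Z|^2=n$, $\mathbb E|ZZ^\top-I|^2=n(n+1)$ and $\mathbb E|y-x|^2\le n\lambda'\tau$. The bounds follow from Cauchy–Schwarz.

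In case (K), take mean $e^{-\tau A}x$ and covariance $G_\tau$. This is the PDF of $dy=-Ay\,d\tau+g\,dw$ started at $x$, so

$$
(\partial_s+L)\phi=b\cdot g^\top\nabla\phi-(\operatorname{tr}A)\phi.
$$

The bounds follow from $\int|g^\top\nabla\phi|\le\operatorname{tr}(aG_\tau^{-1})^{1/2}$.

To see that $\nu,\gamma,\kappa_1$ exist, note that $\det G_\tau$ is analytic, and positive for $\tau>0$ by controllability. It therefore vanishes to finite order at $0$. Moreover, $G'=a-AG-GA^\top$ gives

$$
\operatorname{tr}(aG_\tau^{-1})=(\log\det G_\tau)'+2\operatorname{tr}A=O(1/\tau).
$$

**Step 2: An approximate mean-value formula.** Suppose $r\le1$ and $\overline{B_r(x)}\subset U$. Let $\eta(y)=(1-|y-x|^2/r^2)_+^2$. This function is $C^{1,1}$, with $|\nabla\eta|\le2/r$ and Hessian eigenvalues of modulus at most $8/r^2$. Hence $|L\eta|\le6\kappa^2/r^2$, and Step 1 gives

$$
\int|(\partial_s+L)(\eta\phi)|\le\frac{3\kappa}{r\sqrt{t-s}}+\frac{6\kappa^2}{r^2}.
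$$

Choose $\tau$ with $\vartheta:=\kappa\sqrt\tau/r\le1/6$, and put $s_0=(t-\tau)_+$. The integral of the right side over $[s_0,t]$ is at most $6\vartheta+6\vartheta^2\le7\vartheta$. Integrating the identity

$$
\frac d{ds}\int\eta\phi u=\int u\,(\partial_s+L)(\eta\phi)+\int\eta\phi\,\mathcal Du
$$

therefore yields

$$
\Big|u(x,t)-\int\eta\,\phi(s_0)\,u(s_0)\Big|\le7\vartheta\|u\|_{B_r(x)\times[0,t]}+\tau\|\mathcal Du\|_{U\times[0,t]}. \tag{12}
$$

**Step 3: Absorption.** Fix $t_1\le T$. Put

$$
d(x)=1-\operatorname{dist}(x,X')/h,\qquad W=\sup_{U\times[0,t_1]}d^{2\nu}|u|<\infty.
$$

Apply (12) with $r=hd(x)/(4\nu)$ and $\tau=\tau_0d(x)^2$, so that $\vartheta=1/28$. On $B_r(x)$ we have $d\ge(1-\frac1{4\nu})d(x)$. Since $2\nu\ge1$, Bernoulli's inequality gives $d^{2\nu}\ge d(x)^{2\nu}/2$ there.

The modulus of the integral in (12) is at most $\gamma\tau^{-\nu}\|u(s_0)\|_{L^1(U)}$ if $t\ge\tau$, and at most $\|u(0)\|_U$ otherwise. Multiplying by $d(x)^{2\nu}$ and taking the supremum gives

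$$
W\le\tfrac12W+\gamma\tau_0^{-\nu}\sup_{s\le t_1}\|u(s)\|_{L^1(U)}+\|u(0)\|_U+\tau_0\|\mathcal Du\|_{U\times[0,t_1]}.
$$

Thus $W\le\mathcal N_{t_1}(u)$. Since $d=1$ on $X'$, this proves (i).

For (ii), we may assume $\theta\le1$. Let $x\in X'$, $r=h/(4\nu)$ and $\tau\le\theta^2\tau_0$. With $t_1=T$, the right side of (12) is at most

$$
\tfrac12\theta W+\theta^2\tau_0\|\mathcal Du\|_{U\times[0,T]}\le\theta\mathcal N_T(u).
$$

Average (12) over $\tau$ against a continuous PDF $\varrho$ with compact support in $(0,\theta^2\tau_0)$. For $\tau>t$ the integral in (12) vanishes, because $u(0)=0$. This proves (ii) with

$$
k_{x,t}(y,s)=\varrho(t-s)\,\eta(y)\,\phi(y,s). \tag{13}
$$

∎

### A.5 Proof of Theorem 1

On $\bar U$, the function $u=p-q$ equals $e_1-\hat e_1$ and satisfies $\mathcal Du=-\mathcal Dq$. Lemma 1 gives $\mathcal N_t(u)\le\Delta(t)$, and Lemma 2(i) gives the first claim. It follows that $|e_1^*-\hat e_1^*|\le\Delta$, which is the second claim. ∎

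### A.6 Proof of Theorem 2

**Lower bound.** Use a cut-off system for a ball containing $S=\operatorname{supp}\chi$. Choose a tame $V\ge0$ with zero set $S$. Let $v_j(y,s)\in[0,1]$ be the probability that the process started at $(y,s)$, and killed at rate $jV$, is killed by time $T$. Since $Vq=0$, (F2) gives

$$
\int q(T)=\int(1-v_j(0))\,q(0)+\iint(1-v_j)\,\mathcal Dq.
$$

Also $\int q(T)=\int q(0)+\iint\mathcal Dq$. Subtracting the two identities gives

$$
\int v_j(0)p_0=\int v_j(0)\,(p_0-q(0))-\iint v_j\,\mathcal Dq\le\mathcal J(T).
$$

A continuous path that leaves the closed set $S$ spends positive time outside it. As $j\to\infty$, the left side therefore tends to the probability of leaving $S$. This probability is the same for the true process and is at least $\pi_\Omega$. Hence $\Delta(T)\ge\Lambda\pi_\Omega$.

**Upper bound.** Fix $\epsilon>0$. Choose a compact set $K$ with $\bar U\subset K\subset\Omega$ that the process leaves with probability at most $\pi_\Omega+\epsilon$. Choose $V$ with $1-V\in C_c^\infty(\Omega;[0,1])$ and $V=0$ on $K$. Let $\chi\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $\operatorname{supp}(1-V)$.

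With a cut-off system for a ball containing $\operatorname{supp}\chi$, solve

$$
\mathcal Du_j+jVu_j=0,\qquad u_j(0)=(1-V)p_0.
$$

By (F2), the $u_j$ are nonnegative and bounded uniformly in $j$. Paths that stay in $K$ are never killed, so

$$
\|p_0-u_j(0)\|_{L^1}+\iint jVu_j=1-\int u_j(T)\le\pi_\Omega+\epsilon. \tag{14}
$$

In particular, $u_j\to0$ in $L^1$ and in $L^2$ on $\{V=1\}\times[0,T]$.

With $c_0=L^*1$, direct differentiation gives

$$
\partial_su_j^2=L^*(u_j^2)+c_0u_j^2-|g^\top\nabla u_j|^2-2jVu_j^2.
$$

Choose a smooth $\xi\ge0$ that has compact support in $\{V=1\}$ and equals $1$ on $\operatorname{supp}\nabla\chi$. Since $\xi u_j(0)=0$,

$$
\iint\xi\,|g^\top\nabla u_j|^2\le\iint(L\xi+c_0\xi)\,u_j^2\longrightarrow0.
$$

For $u=u_j$, the last two terms of (9) are supported in $\operatorname{supp}\nabla\chi$ and bounded by a constant times $u_j+|g^\top\nabla u_j|$. They therefore tend to zero in $L^1$.

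By (14), $q=\chi u_j$ has $\mathcal J(T)\le\pi_\Omega+2\epsilon$ for large $j$. The other two terms of (3) vanish, since $V=0$ on $U$. By (F3), we can choose $\hat e_1$ as close as we like to $u_j-\hat p$ in $C^2(\operatorname{supp}\chi\times[0,T])$. As $\Delta(T)$ is continuous in this norm, the result follows. ∎

### A.7 Proof of Lemma 4

By (F2), $\tilde p$ is smooth, bounded and positive. By Dini's theorem, there is $\xi\in C_c^\infty(\mathbb R^n;[0,1])$ such that

$$
m_i(s):=\int\xi\zeta_i\,\tilde p(s)\ge\sqrt\rho\int\zeta_i\,\tilde p(s)>0\qquad\text{for all }i\text{ and }s\le T_1.
$$

Define

$$
\bar p=\tilde p+\rho\Big[\zeta z+\sum_i\frac{\delta_i}{m_i}\,\xi\zeta_i\,\tilde p\Big].
$$

Then $\bar p(0)=p_0$, and $\bar p=\tilde p+\rho z$ near $C$. By (5) and $\sum_i\zeta_i=1-\zeta$,

$$
\bar p\ge\big[1-\rho\zeta-\sqrt\rho\,(1-\zeta)\big]\tilde p\ge(1-\sqrt\rho)\,\tilde p>0.
$$

Let $H=\tilde{\mathcal D}\bar p$, where $\tilde{\mathcal D}$ is the operator of the reference system. By (9),

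$$
H=\rho\Big[zL\zeta-\operatorname{div}(z\,a\nabla\zeta)+\sum_i\tilde{\mathcal D}\Big(\frac{\delta_i}{m_i}\,\xi\zeta_i\,\tilde p\Big)\Big].
$$

Each term has compact spatial support disjoint from $C$. On $E_i$ we have $L\zeta=-L\zeta_i$, so the three terms integrate over $E_i$ to $-\delta_i'$, $0$ and $\delta_i'$. Thus $\int_{E_i}H(s)=0$.

By (F4), $H=\operatorname{div}J$ for a smooth $J$ with compact spatial support disjoint from $C$. Put $\beta=-J/\bar p$, and extend it smoothly to $[0,T]$ with the same support property. On $[0,T_1]$,

$$
\partial_s\bar p=\tilde L^*\bar p-\operatorname{div}(\beta\bar p).
$$

By uniqueness in (F2), $\bar p$ is the PDF of $(\tilde f+\beta,\tilde g)$ on this interval. ∎

### A.8 Proof of Lemma 5

Choose $O\supset C$ as in Section 5, with $\bar O\subset\Omega$. Let $\Psi_O$ consist of those $\psi\in\Psi$ whose spatial gradient is supported in a compact subset of $O$. For such $\psi$, the maximum in $\Phi(k,\psi)$ may be restricted to $\bar O$. Indeed, the maximized function is constant in $y$ on each component of the complement of some compact convex subset of $O$, and each such component meets $O$.

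**Step 1: A dual measure.** For $\varphi\in C(\bar O\times[0,T])$, let

$$
Q(\varphi)=\inf_{\psi\in\Psi_O}\Big[\int\psi(0)p_0+\int_0^T\max_{\bar O}\,(\varphi+\partial_s\psi+L\psi)\,ds\Big].
$$

Inequality (4) with $k=0$ gives $Q(\varphi)\ge T\min\varphi$. Taking $\psi=0$ gives $Q(\varphi)\le\int_0^T\max_{\bar O}\varphi(s)\,ds$. Thus $Q$ is finite, and it is sublinear because $\Psi_O$ is a vector space.

By the Hahn–Banach theorem, there is a linear functional $\mu\le Q$ with $\mu(k)=Q(k)$. If $\varphi\le0$, then $\mu(\varphi)\le0$, so $\mu$ is a nonnegative measure. Testing with $\pm\varphi(s)$ shows that its time marginal is Lebesgue measure. For $\psi\in\Psi_O$,

$$
Q\big(\pm(\partial_s+L)\psi\big)\le\mp\int\psi(0)p_0,
$$

and therefore

$$
\int\psi(0)p_0+\mu\big((\partial_s+L)\psi\big)=0. \tag{15}
$$

**Step 2: Verification of (5).** By (8), the measure $\tilde p\,dy\,ds$ on $\mathbb R^n\times[0,T]$ also satisfies (15). Hence $z=\mu-\tilde p\,dy\,ds$, extended by zero to negative times, solves $\mathcal Dz=0$ on $O\times(-\delta,T)$. By (F1) it is a smooth function, and so $z(0)=0$. Since $\mu\ge0$, we have $z\ge-\tilde p$.

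Take $0\le\omega\in C_c^\infty(0,T)$ and $\psi=\zeta_i(y)\int_s^T\omega$. Subtract the two versions of (15) and integrate by parts in time. This gives

$$
\int_0^T\omega(s)\Big[\delta_i(s)+\int\zeta_i\,\tilde p(s)\Big]ds=\mu(\omega\zeta_i)\ge0.
$$

Thus (5) holds for every $T_1<T$.

**Step 3: Realization.** Lemma 4 gives $\bar p\in\mathcal S(C)$ with

$$
\langle k,\bar p\rangle\ge\int_0^{T_1}\!\!\int k\,(\tilde p+\rho z)-(T-T_1)\|k\|_\infty.
$$

Let $\rho\uparrow1$ and then $T_1\uparrow T$. The right side tends to $\mu(k)=\inf_{\psi\in\Psi_O}\Phi(k,\psi)$, which proves the lemma. ∎

### A.9 Proof of Theorem 3 and Remark 2

Let $C$ be admissible and $\bar p\in\mathcal S(C)$. The function $u=\bar p-p_0$ satisfies $u(0)=0$, $\mathcal Du=L^*p_0$ and $\|u(s)\|_{L^1(U)}\le2$. By Lemma 2(ii),

$$
\big|\bar p(x,t)-R(x,t)-\langle k_{x,t},\bar p\rangle\big|\le\theta M. \tag{16}
$$

**(a)** Take an admissible $C\supset\operatorname{supp}\chi$. The values $\Phi(\pm k_{x,t},\psi^\pm_{x,t})$ are the same for all systems in $\mathcal S(C)$. By (4) and (16), $P^-\le\bar p\le P^+$ for all of them, including the true system. Hence $B_{\rm opt}\ge B_C\ge B^\star\ge e_1^*$.

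**(b)** Take $\theta=\epsilon/(4M)$, and let

$$
\Gamma^\pm(x,t)=\sup_{\bar p\in\mathcal S(C)}\langle\pm k_{x,t},\bar p\rangle.
$$

Both this supremum and $\Phi(k,\psi)$ are $T$-Lipschitz in the kernel for the sup norm. They are therefore continuous in $(x,t)$.

Fix a sign. By Lemma 5 and compactness, there are a finite open cover of $X'\times[0,T]$ and functions $\psi_l\in\Psi$ such that

$$
\Phi(\pm k_{x,t},\psi_l)<\Gamma^\pm(x,t)+\epsilon/4
$$

on the $l$-th set of the cover.

Adding to $\psi_l$ a function of $s$ that vanishes at $T$ does not change $\Phi$. Since $\Omega$ is convex, we may thus assume that

$$
\psi_l=(T-s)\big[\psi_{l,0}(y,s)+\sigma(y)\psi_{l,1}(s)\big],
$$

with $\psi_{l,0},\psi_{l,1}$ smooth and $\psi_{l,0}$ compactly supported in $\Omega$. Choose $\chi$ equal to $1$ on all these supports, for both signs.

Let $\omega_l(x,t)$ be a smooth partition of unity subordinate to the cover. Since $\Phi$ is convex in $\psi$, the function $\sum_l\omega_l\psi_l$ satisfies the same inequality on all of $X'\times[0,T]$. By (F3), we can approximate $\sum_l\omega_l\psi_{l,0}$ and $\sum_l\omega_l\psi_{l,1}$ in $C^2$ by networks. This gives functions of the form (6) with

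$$
\Phi(\pm k_{x,t},\psi^\pm_{x,t})\le\Gamma^\pm(x,t)+\epsilon/2.
$$

By (16), $P^+\le\sup_{\mathcal S(C)}\bar p+2\theta M+\epsilon/2=\sup_{\mathcal S(C)}\bar p+\epsilon$. The estimate for $P^-$ is symmetric. Together with (a), this proves the equality in (7).

Finally, the bound of Theorem 1 is valid for every system in $\mathcal S(C)$ once $C$ contains the support of its cutoff. Thus $B^\star\le B\le e_1^*+2\Delta(T)$, and Theorem 2 gives the inequality in (7).

**Remark 2.** Positivity of $p_0$ was used only in Step 3 of Section A.8. The reference PDF started from $p_0^\eta$, with $\eta>0$, is positive and dominates $(1-\eta)\tilde p$. Hence Lemma 4 applies to it with $(1-\eta)z$ in place of $z$. Letting $\eta\downarrow0$ proves Lemma 5 for the enlarged class. For that class, (16) acquires an additional error $O(\eta_0)$. This error is absorbed by starting from $\epsilon/2$ and decreasing $\eta_0$ after $\theta$ has been chosen. Decreasing $\eta_0$ only strengthens the conclusion. ∎

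### A.10 Proof of Proposition 1

**(a)** Take $C=\bar\Omega$ and a ball $O\supset C$. The reference PDF is $\tilde p=p$. Let $H\ge0$ be a nonzero smooth function of space with compact support outside $\bar O$. Solve $\mathcal Dz=H$ with $z(0)=0$. The fundamental solution of a uniformly parabolic equation with tame coefficients is strictly positive [Friedman, 1964, Ch. 2]. Hence $z>0$ at all positive times.

On $O$ we have $\mathcal Dz=0$. In particular, $z$ is a nonzero error with zero initial and residual loss on the window, as claimed in Section 1.

For small $\epsilon>0$, both $\epsilon z$ and $-\epsilon z$ satisfy (5). Lemma 4 with $\rho=\frac12$ gives two systems with PDFs $p\pm\epsilon z/2$ on $\bar\Omega\times[0,T]$. They belong to $\mathcal S(C')$ for every admissible $C'$. At a point $x\in X'$ where $|e_1(x,t)|=e_1^*(t)$, one of the two signs gives

$$
B^\star(t)\ge e_1^*(t)+\epsilon z(x,t)/2>e_1^*(t).
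$$

**(b)** Enlarge $C$ to a closed ball, and let $O$ be a larger open ball. Construct $z_1(y_1,s)$ as in (a) for the one-dimensional heat equation, with source outside the projection of $\bar O$. For any smooth PDF $\varphi$ on $\mathbb R$, the function

$$
z=\epsilon\,z_1(y_1,s)\,\varphi(y_2)
$$

is a nonnegative solution on $O$ with $z(0)=0$. Moreover, $|\delta_1|\le c_1\epsilon$ with $c_1$ independent of $\varphi$. So one fixed small $\epsilon$ gives (5) for every $\varphi$. By Lemma 4, the value

$$
p(x,t)+\epsilon z_1(x_1,t)\varphi(x_2)/2
$$

is realized by a drift of the required kind. It is unbounded as $\varphi$ concentrates at $x_2$. ∎
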